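\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\done}{\hfill$\Box$\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\begin{document}
\sloppy

\begin{center}
{\Large\bf Complete Memory of Generic Thermal Histories in\\
the SK Model at Finite Times}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{5mm}

\begin{abstract}
The Glauber dynamics of the zero-field Sherrington-Kirkpatrick (SK) model is studied in the thermodynamic limit at finite times. The system starts in equilibrium at a paramagnetic temperature, possibly infinite. It then follows any temperature schedule bounded away from zero and infinity, which may enter the spin-glass phase. We prove that the energies measured after further short temperature pulses determine the initial temperature and, among histories satisfying a nonresonance condition, the elapsed time and the whole schedule. The condition always holds for a random start, and for a given schedule it excludes at most countably many initial temperatures. Hence any order parameter that predicts the energy exactly under variable temperature, with or without equipartitioning, must be one-to-one on nonresonant histories. No finite set of continuous order parameters can do this. Within a compact family of nonresonant histories, the history can be estimated consistently from the couplings and one spin configuration.
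\end{abstract}
\vspace{5mm}

An old question about the Sherrington-Kirkpatrick (SK) model~\cite{SK} is whether its relaxation obeys closed equations for macroscopic quantities defined at a single time. Coolen and Sherrington~\cite{CS} proposed such equations for the magnetization and the energy. Coolen, Laughton and Sherrington (CLS)~\cite{CLS,LCS} replaced these two numbers by the joint distribution $D(\varsigma,h)$ of spins and local fields. Both theories are closed by equipartitioning, the assumption that configurations with the same order parameter are equally probable.

Coolen and Franz~\cite{CF} found that this kind of closure fails in a solvable toy model. For the SK model itself, Nishimori and Yamana~\cite{NY} expanded the logarithm of the time-dependent distribution in the inverse temperature. The first order is a Boltzmann factor with an effective temperature. The third order contains the term $\sum J_{ij}h_ih_j$, which is not a function of $D(\varsigma,h)$. Such results exclude particular closures. They leave open how much information a correct closure has to retain.

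The same question arises for real glasses. Kovacs~\cite{Kovacs} observed that two samples with equal volume and temperature may evolve differently. The effect has been analyzed in model glasses, in mean-field spin glasses and in the Ising chain~\cite{BBDG,CLL,GL}. It shows that some part of the thermal history is stored in the sample, but not which part.

A different description of the dynamics keeps the whole past, in the form of two-time correlation and response functions. For Ising spins it goes back to Sommers~\cite{Sommers} and to Eissfeller and Opper~\cite{EO}. Szamel~\cite{Szamel} recently obtained by a cavity argument the single-site process used below, at constant temperature. Rigorous results include those of Ben Arous and Guionnet for Langevin dynamics~\cite{BG}, the large deviation bounds of Grunwald~\cite{Grunwald}, and the work of Dandi, Gamarnik, Pernice and Zdeborov\'a on sequential updates~\cite{DGPZ}.

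This letter proves that, for $N\to\infty$ at finite times, an exact theory of the energy cannot discard any part of a generic thermal history. We assume zero field, a paramagnetic equilibrium start and the nonresonance condition defined below. The temperatures after the start may have any positive finite values in a bounded range away from zero.

The mechanism is as follows. Sites in the far tail of the local-field distribution have pointed in one direction almost throughout the history. Their influence on another site is that of a static field acting during the entire past, and we show that this influence can be extracted from energy measurements. In a very strong static field a spin turns up at its first update, which provides a clock. In a static field $a$ the response at time $s$ is suppressed by a factor $e^{-2\beta(s)a}$, which provides a thermometer. Two general ideas are borrowed. The state of a material is identified with its responses to all continuations, as in Noll's theory~\cite{Noll}. These responses are differentiated with respect to the durations of constant inputs, as in control theory~\cite{HK}.

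\medskip
The Hamiltonian and the local fields of the $N$ Ising spins are
\begin{equation}
 H(\sigma)=-\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad
 h_i=\sum_{j\ne i}J_{ij}\sigma_j .
\end{equation}
The $J_{ij}=J_{ji}$ are independent centered Gaussian variables of variance $1/N$, so that the transition is at $\beta=1$. Each site has a Poisson clock of rate one. When it rings at time $t$, the spin is set to $\varsigma=\pm1$ with probability $\frac12\{1+\varsigma\tanh\beta(t)h_i\}$. This gives the flip rates of ref.~\cite{NY}.

A \emph{history} $\HH=(\beta_0,\tau,\beta(\cdot))$ consists of an initial inverse temperature $0\le\beta_0<1$, a duration $0\le\tau<\infty$, and a Borel function $\beta$ on $(0,\tau]$ with values in some interval $[b,B]$, where $0<b\le B<\infty$. The initial distribution is proportional to $e^{-\beta_0H}$. Schedules that agree almost everywhere are identified. We show below that $H/N$ at the end of the history converges in probability to a number $E(\HH)$.

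A \emph{plateau value} is a value taken by $\beta$ on a set of positive measure. There are at most countably many. The history is \emph{resonant} if $\beta_0$ is a sum of one or more plateau values, with repetitions allowed. Thus a history is nonresonant if $\beta_0=0$, or if $\beta(t)>\beta_0$ throughout, or if there are no plateaus. For any schedule, at most countably many $\beta_0$ are resonant. Some condition of this kind is needed, because an initial wait at $\beta=\beta_0$ leaves no trace.

Fix any nonempty open interval $I\subset(0,\infty)$ and any $t_*>0$. A \emph{pulse} is a period of constant inverse temperature $\gamma\in I$. A \emph{pulse sequence} $P$ is a finite nonempty list of pulses of total duration less than $t_*$. We write $\HH P$ for $\HH$ followed by $P$. Our aim is to show that
\begin{equation}
 E(\HH P)=E(\HH'P)\quad\mbox{for all pulse sequences }P
 \label{same}
\end{equation}
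implies $\beta_0=\beta_0'$, and implies $\HH=\HH'$ if both histories are nonresonant.

\medskip
We begin with the single-site process. Its equations are not new, but we need them for variable temperature and therefore give proofs. A \emph{kernel pair} consists of a continuous covariance $C$ on $[0,\tau]^2$ with $C(t,t)=1$, and a Borel function $R(t,s)$ that vanishes for $s>t$ and satisfies $|R|\le2B$. Take a centered Gaussian process $\xi$ with covariance $C$, a fair sign $\sigma(0)$, Poisson ring times $s_1<\dots<s_n$, and variables $U_k$ uniform on $[-1,1]$, all independent. For a bounded probe field $u$, define
\begin{align}
 h(t)&=\xi(t)+\beta_0C(t,0)\sigma(0)+\int_0^tR(t,s)\sigma(s)\,ds,
 \label{field}\\
 \sigma(s_k)&=\varsigma_k=\operatorname{sgn}\{U_k+\tanh[\beta(s_k)(h+u)(s_k)]\}.
 \nonumber
\end{align}
The spin is right-continuous and constant between rings. The kernels are held fixed when $u$ varies. Averages are written $\av{\cdot}_u$, and the subscript is omitted for $u=0$.

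Let $x=(\sigma(0);s_1,\varsigma_1;\dots;s_n,\varsigma_n)$, and let $\pi$ be the law of $x$ when all signs are fair and independent. Then
\begin{equation}
 \av{\Xi}_u=\int\pi(dx)\,\EE_\xi[\Xi\,\ell(x|h+u)],\qquad
 \ell(x|h)=\prod_{k=1}^n\{1+\varsigma_k\tanh\beta(s_k)h(s_k)\}.
 \label{law}
\end{equation}
The letter $K$ denotes constants independent of $N$ and $x$. We have $|h-\xi|\le K$, and the partial derivatives of $\ell$ of any fixed order are bounded by $K2^n$. Since $n$ is Poisson distributed, these bounds justify the differentiations under the integral made below.

The derivative of eq.~(\ref{law}) with respect to $u$ in a direction $\psi$ has the two forms
\begin{equation}
 \av{\Xi\int\psi\,d\hat\sigma}_u
 =\int_0^\tau\psi(s)\frac{\delta\av{\Xi}_u}{\delta u(s)}\,ds .
 \label{score}
\end{equation}
Here $\hat\sigma=\sum_k\beta(s_k)\{\varsigma_k-\tanh[\beta(s_k)(h+u)(s_k)]\}\delta_{s_k}$, and
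\begin{equation}
 \frac{\delta\av{\Xi}_u}{\delta u(s)}
 =\frac{\beta(s)}2\av{\sech^2[\beta(s)(h+u)(s)]\,(\Xi^{s,+}-\Xi^{s,-})}_u .
 \label{reset}
\end{equation}
The variable $\Xi^{s,\pm}$ is the value of $\Xi$ when the spin is reset to $\pm1$ at time $s$ and then evolves with the same randomness. The second form follows by singling out the differentiated ring (Mecke's formula). The self-consistency conditions are
\begin{equation}
 C(t,s)=\av{\sigma(t)\sigma(s)},\qquad
 R(t,s)=\frac{\delta\av{\sigma(t)}}{\delta u(s)} .
 \label{self}
\end{equation}

\begin{lemma}\label{L1}
Exactly one kernel pair solves eq.~(\ref{self}). With $\rho(s)=\beta(s)\av{\sech^2\beta(s)h(s)}>0$, it satisfies
\begin{equation}
 C(t,s)\ge e^{-|t-s|},\qquad
 e^{-(t-s)}\rho(s)\le R(t,s)\le\rho(s)\quad(0<s\le t).
 \label{pos}
\end{equation}
\end{lemma}

\noindent\emph{Proof.} For two kernel pairs put
\[
 \Delta(t)=\sup_{s\le t'\le t}|C-C'|(t',s)+\sup_{t'\le t}\int_0^{t'}|R-R'|(t',s)\,ds .
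\]
Averages up to time $t$ involve only the rings in $[0,t]$. For fixed $x$, the vector $(h(s_k))_k$ is Gaussian. Between the two pairs its means differ by at most $\Delta(s_k)$, and its covariances by at most $\Delta(s_k)+\Delta(s_l)$. Gaussian interpolation shows that the expectations of $\ell$ and of its first derivatives differ by at most $K2^nn\sum_k\Delta(s_k)$.

Integrate over $\pi$, and take the supremum over $|\psi|\le1$ in eq.~(\ref{score}). The two right-hand sides of eq.~(\ref{self}) are then at distance at most $K\int_0^t\Delta(s)ds$. Uniqueness follows from Gronwall's inequality. Existence follows by iteration from $C=e^{-|t-s|}$, $R=0$.

Suppose that an iterate has $C\ge0$ and $R\ge0$. Given the ring times, $\sigma(t)$ is a nondecreasing function of $\sigma(0)$, the $\xi(s_k)$ and the $U_k$, and it has mean zero by symmetry. By Pitt's theorem~\cite{Pitt}, nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. This property survives the addition of independent variables. Hence the conditional mean of $\sigma(t)\sigma(s)$ is nonnegative, and it equals one if no ring separates $s$ and $t$. Likewise $0\le\sigma^{s,+}(t)-\sigma^{s,-}(t)\le2$, with value $2$ if there is no ring in $(s,t]$. Positivity therefore passes to the next iterate and to the limit. The same two observations at the fixed point give eq.~(\ref{pos}). \done

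\begin{lemma}\label{L2}
For each $t\le\tau$ and each Lipschitz function $f$, the average $N^{-1}\sum_if(\sigma_i(t),h_i(t))$ converges in $L^1$ to $\av{f(\sigma(t),h(t))}$.
\end{lemma}

\noindent\emph{Proof.} We first work with the law $\PP$ whose density, with respect to the Gaussian couplings and $\pi^{\otimes N}$, is
\[
 \prod_{i<j}e^{\beta_0J_{ij}\sigma_i(0)\sigma_j(0)-\beta_0^2/2N}\prod_i\ell(x_i|h_i).
\]
It is the true law weighted by $\mathcal Z_N/\EE\mathcal Z_N$, where $\mathcal Z_N$ is the partition function at $\beta_0$. For $\beta_0<1$ the logarithm of this ratio converges in law to a Gaussian variable~\cite{ALR}. Convergence in probability under $\PP$ therefore implies the same under the true law.

Let $\PP^\circ$ be the law in which the sites $j\ge3$ form an isolated system of this kind, with fields $h_j^\circ$. Under $\PP^\circ$ the paths $x_1,x_2$ have law $\pi$ and the remaining couplings are Gaussian, all independent. Let $n_j$ be the number of rings at site $j$. Define $\Theta_N=(C_N,\chi_N)$ by
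\[
 C_N(t,s)=\frac1N\sum_j\sigma_j(t)\sigma_j(s),\qquad
 \chi_N(t,s)=\frac1N\sum_j\sigma_j(t)\,\hat\sigma_j((0,s]).
\]
Define $\hat\sigma_j^\circ$ and $\Theta_N^\circ$ in the same way from the isolated system.

On a product of two time intervals, the oscillation of $\Theta^\circ_N$ is at most $KN^{-1}\sum_j(1+n_j)n_j'$, where $n_j'$ counts the rings of site $j$ in these intervals. By the law of large numbers, $\Theta_N^\circ$ is within $o(1)$ in probability, in the uniform norm, of a fixed compact set of Lipschitz functions. Pass to a subsequence along which it converges in law to $\Theta=(C,\chi)$. Then $R=\partial_s\chi$ satisfies $|R|\le2B$. The processes $\hat\sigma^\circ_j((0,s])$ are martingales without common jumps, so $\chi^\circ_N(t,s)-\chi^\circ_N(t,t)$ has second moment $O(1/N)$ for $s>t$. Thus $(C,R)$ is a random kernel pair.

We next expand $W_N=d\PP/d\PP^\circ$. For $i=1,2$ and $j\ge3$ put
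\[
 S_{ij}=\beta_0\sigma_i(0)\sigma_j(0)+\int\sigma_i\,d\hat\sigma^\circ_j,\qquad
 Q_j=\beta_0^2+\sum_{\text{rings $s$ of $j$}}\beta(s)^2\sech^2\beta(s)h^\circ_j(s).
\]
Use $\log(1+\varsigma\tanh y)=\varsigma y-\log\cosh y$ and expand in $h_j-h_j^\circ=J_{1j}\sigma_1+J_{2j}\sigma_2$. The cubic remainder is at most $K\sum_jn_j(|J_{1j}|+|J_{2j}|)^3$, which tends to zero. The quadratic term has variance $O(N^{-2}\sum_jn_j^2)$ with respect to the $J_{1j}$ and $J_{2j}$, so it may be replaced by its mean. The contribution of $J_{12}$ also tends to zero. Hence, in $\PP^\circ$-probability,
\[
 \log W_N=\sum_{i=1,2}\Big[\log\ell\Big(x_i\Big|\sum_{j\ge3}J_{ij}\sigma_j\Big)
 +\sum_{j\ge3}\Big(J_{ij}S_{ij}-\frac{Q_j}{2N}\Big)\Big]+o(1).
\]
Given $x_1$ and $x_2$, the variables $S_{ij}^2-Q_j$ are the final values of martingales that start at zero, have bounded second moments, and have no common jumps for different $j$. We may therefore replace $Q_j$ by $S_{ij}^2$. Let $\tilde W_N$ be the exponential of the resulting expression without the $o(1)$. Then $W_N/\tilde W_N\to1$ in probability.

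Consider bounded functions $f(x,h)$ that, for each $x$, are Lipschitz in the values of $h$ at the ring times and at one fixed time. Define
\[
 \mathcal P_f(C,\chi)=\int\pi(dx)\,\EE_\xi[f(x,h)\,\ell(x|h)],
\]
where $h$ is given by eq.~(\ref{field}) with $\int_0^\tau\sigma(s)\chi(t,ds)$ as its last term. This term is a finite combination of values of $\chi$. Hence $\mathcal P_f$ is bounded and continuous in the uniform norm. The exponential factor in $\tilde W_N$ shifts the mean of $J_{ij}$ to $S_{ij}/N$. It follows that, given the isolated system,
\begin{equation}
 \EE^\circ[\tilde W_Nf_1f'_2\mid\text{sites }j\ge3]
 =\mathcal P_f(\Theta_N^\circ)\,\mathcal P_{f'}(\Theta_N^\circ).
 \label{cavity}
\end{equation}
Here $f_i=f(x_i,h_i)$, with the negligible $J_{12}$ term of $h_i$ omitted in eq.~(\ref{cavity}). In particular $\EE^\circ\tilde W_N\to1$, because $\mathcal P_1=1$ for a kernel pair.

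Put $V_N=N^{-1}\sum_{j\ge3}(1+2Bn_j)^2$, which converges to a constant. Given the isolated system, $\tilde W_N$ has mean at most $K$ and second moment at most $Ke^{2V_N}$. It is therefore uniformly integrable, and $\EE^\circ(\tilde W_N-W_N)_+\to0$. Since $\EE^\circ W_N=1$, we obtain $\EE^\circ|W_N-\tilde W_N|\to0$. Also $\Theta_N-\Theta_N^\circ\to0$ uniformly, in probability. For bounded continuous $\Psi$, eq.~(\ref{cavity}) now gives
\[
 \EE_\PP[\Psi(\Theta_N)f_1f'_2]\to\EE[\Psi(\Theta)\mathcal P_f(\Theta)\mathcal P_{f'}(\Theta)].
\]
Expanding the square and using exchangeability of the sites, we find
\[
 \EE_\PP\Big(\frac1N\sum_if_i-\mathcal P_f(\Theta_N)\Big)^2\to0 .
\]
Take $f=\sigma(t)\sigma(s)$ and, after truncation in $n$, $f=\sigma(t)\hat\sigma((0,s])$. Their empirical averages are the components of $\Theta_N$. By eq.~(\ref{score}), $\Theta$ solves eq.~(\ref{self}) almost surely, and Lemma~\ref{L1} identifies it.

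This proves the assertion for bounded Lipschitz $f$. The general case follows by truncation, since $N^{-1}\sum_ih_i^2\le\|J\|^2$ and $\EE\|J\|^2$ is bounded. \done

In particular $H/N$ converges to $E(t)=-\frac12\av{\sigma(t)h(t)}$, and $E(\HH)=E(\tau)$. The generator of the dynamics maps $H$ to $-2H-\sum_ih_i\tanh\beta h_i$. Hence
\begin{equation}
 E(t)=E(0)-\int_0^t\{2E(s)+\av{h(s)\tanh\beta(s)h(s)}\}\,ds .
 \label{energy}
\end{equation}

\medskip
We turn to the effect of a pulse. Let $\tau>0$. For a pair $w=(u,r)$ of bounded Borel functions on $[0,\tau]$ define
\begin{gather*}
 w[\sigma]=\beta_0u(0)\sigma(0)+\int_0^\tau r(s)\sigma(s)\,ds,\\
 Z(w)=\av{e^{w[\sigma]}}_u,\qquad Y(w)=\av{\sigma(\tau)e^{w[\sigma]}}_u .
\end{gather*}
We write $\partial_{w'}$ for the derivative in the direction $w'$. By eq.~(\ref{law}), all mixed derivatives exist and are bounded multilinear forms in the directions. They are continuous under bounded pointwise convergence on $[0,\tau)$ of the base point and of the directions. The pairs that we need are
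\[
 \one=(1,0),\qquad v=\big(C(\tau,\cdot),R(\tau,\cdot)\big),\qquad
 v_F=\Big(\av{F(h(\tau))\sigma(\cdot)},\frac{\delta\av{F(h(\tau))}}{\delta u(\cdot)}\Big).
\]
Since $h(\tau)=\xi(\tau)+v[\sigma]$, a Gaussian shift gives, for any bounded function $\Xi$ of the spin path,
\begin{equation}
 \av{\Xi\,e^{\mu h(\tau)}}_u=e^{\mu^2/2}\av{\Xi\,e^{\mu v[\sigma]}}_{u+\mu C(\tau,\cdot)} .
 \label{shift}
\end{equation}
In particular $\av{e^{\mu h(\tau)}}=e^{\mu^2/2}Z(\mu v)$.

Append a pulse of duration $\epsilon$ and inverse temperature $\gamma$, and put $F(y)=\tanh\gamma y$. The kernels on $[0,\tau]^2$ do not change, by uniqueness. During the pulse the spin is replaced at unit rate by a sign of mean $F(h(t))$. This holds also for the reset processes in eq.~(\ref{reset}). Thus, for $s\le\tau<t$,
\[
 \partial_tC(t,s)=\av{F(h(t))\sigma(s)}-C(t,s),\qquad
 \partial_tR(t,s)=\frac{\delta\av{F(h(t))}}{\delta u(s)}-R(t,s).
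\]
The right-hand sides are bounded. On every spin path we therefore have $|h(t)-h(\tau)|\le|\xi(t)-\xi(\tau)|+K(t-\tau)$, which tends to zero in mean square as $t\downarrow\tau$. Let $v^\epsilon$ denote the pair $v$ of the longer history. These equations and eq.~(\ref{pos}) give, with uniform errors,
\begin{equation}
 \begin{aligned}
 v^\epsilon&=v+\epsilon(v_F-v)+o(\epsilon)&&\mbox{on }[0,\tau],\\
 R(\tau+\epsilon,\cdot)&=\av{F'(h(\tau))}+o(1)&&\mbox{on }(\tau,\tau+\epsilon].
 \end{aligned}
 \label{pulse}
\end{equation}

We shall combine pulses so as to replace $F$ by $\sinh\lambda y$ with large $\lambda$. For this $F$ put
\[
 v_\lambda=(C_\lambda,R_\lambda)=v_F\big/\av{e^{\lambda h(\tau)}} .
\]
The function $\cosh\lambda y$ contributes nothing to $v_F$, by spin-reversal symmetry. Equation~(\ref{shift}) therefore gives
\begin{equation}
 C_\lambda(s)=\frac{\av{\sigma(s)e^{\lambda v[\sigma]}}_u}{Z(\lambda v)},\qquad
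 R_\lambda(s)=\frac1{Z(\lambda v)}\frac{\delta\av{e^{\lambda v[\sigma]}}_u}{\delta u(s)},
 \label{vlambda}
\end{equation}
both evaluated at $u=\lambda C(\tau,\cdot)$. The next lemma expresses the freezing of sites with very large fields.

\begin{lemma}\label{L3}
As $\lambda\to\infty$, $v_\lambda\to\one$ boundedly and pointwise on $[0,\tau)$.
\end{lemma}

\noindent\emph{Proof.} By eq.~(\ref{pos}), $v[\sigma]$ takes its maximum $y_*$ on the path $\sigma\equiv1$. This path has probability at least $e^{-\tau}/2$ in any probe field, so $Z(\lambda v)\ge e^{\lambda y_*-\tau}/2$. If $\sigma(s)=-1$ for some $s<\tau$, then $v[\sigma]<y_*$, by right continuity and $R>0$. Hence
\[
 0\le1-C_\lambda(s)\le4e^\tau\int_{\sigma(s)=-1}\pi(dx)\,2^ne^{\lambda(v[\sigma]-y_*)}\to0 .
\]
Equation~(\ref{reset}) gives
\[
 |R_\lambda(s)|\le Be^\tau\,\EE_\xi\sup_{|y-\xi(s)|\le K}\sech^2[\beta(s)(y+\lambda C(\tau,s))],
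\]
which is bounded and tends to zero because $C(\tau,s)>0$. \done

Now fix two histories that satisfy eq.~(\ref{same}). Choose a sequence $\Gamma\subset I$ converging to a point of $I$, with each term outside the rational span of $\beta_0$, $\beta_0'$, the plateau values of both histories, and the preceding terms. This is possible because each such span is countable. From now on pulses take their values in $\Gamma$. Appending them to $\HH$ or $\HH'$ then preserves nonresonance.

Call a function of the history \emph{readable} if it takes the same value on $\HH P$ and $\HH'P$ for all these pulse sequences $P$. The energy is readable. Functions and limits of readable quantities are readable. So is the right derivative at $\epsilon=0$ of a readable quantity under one more pulse, since $P$ followed by a sufficiently short pulse is again a pulse sequence.

\begin{lemma}\label{L4}
For each history let $\Lambda$ be a linear functional on $C^1$ functions, bounded in the norm $\sup_ye^{-y^2/4}(|F(y)|+|F'(y)|)$. If $\Lambda(\tanh\gamma y)$ is readable for all $\gamma\in\Gamma$, then $\Lambda(y^{2k+1})$ and $\Lambda(\sinh\lambda y)$ are readable for all $k\ge0$ and $\lambda>0$.
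\end{lemma}

\noindent\emph{Proof.} Let $\Lambda_*$ be the difference of the functionals of $\HH P$ and $\HH'P$. In this norm $\tanh\gamma y$ is holomorphic in $\operatorname{Re}\gamma>0$. Hence $\Lambda_*(\tanh\gamma y)=0$ for all $\gamma>0$. As $\gamma\downarrow0$, the Taylor expansion of $\tanh\gamma y$ is an asymptotic expansion in norm, and none of its odd coefficients vanishes. Thus $\Lambda_*(y^{2k+1})=0$ for all $k$. Finally, the series of $\sinh\lambda y$ converges in norm. \done

By eq.~(\ref{energy}), the derivative of the energy under a pulse is $-2E-\av{h(\tau)\tanh\gamma h(\tau)}$. Lemma~\ref{L4} with $\Lambda(F)=\av{h(\tau)F(h(\tau))}$ shows that all even moments of $h(\tau)$ are readable. The odd moments vanish and the tails are Gaussian. By eq.~(\ref{shift}),
\begin{equation}
 Z(\mu v)\ \mbox{is readable for all }\mu\ge0 .
 \label{start}
\end{equation}

The main step turns one more pulse in the future into one more derivative with respect to a field in the past. Let $u_0,\dots,u_m$ ($m\ge0$) be bounded Borel functions on $[0,\infty)$ that do not depend on the history. Write
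\[
 \DD Z(w)=\partial_{(u_1,0)}\cdots\partial_{(u_m,0)}Z\big((u_0,0)+w\big),
\]
and define $\DD Y$ in the same way.

\begin{lemma}\label{L5}
Suppose that $\DD Z(\mu v)$ is readable for all $\mu>0$. Then
\[
 \DD Y(\mu v),\qquad \partial_{v_\lambda}\DD Z(\mu v),\qquad \DD Z(a\one+\mu v)
\]
are readable for all $\mu\ge0$, $\lambda>0$ and real $a$.
\end{lemma}

\noindent\emph{Proof.} Append a pulse as in eq.~(\ref{pulse}), and let $Z^\epsilon$ be the functional of the longer history. Put $w=(u,0)+\mu v^\epsilon$, and let $\bar w$ be its restriction to $[0,\tau]$. By causality,
\[
 Z^\epsilon(w)=Z(\bar w)+\av{e^{\bar w[\sigma]}
 \Big(e^{\mu\int_\tau^{\tau+\epsilon}R(\tau+\epsilon,s)\sigma(s)ds}-1\Big)}_{u+\mu C(\tau+\epsilon,\cdot)} .
\]
The factor in parentheses is $O(\epsilon)$ and, for fixed $x$, does not depend on $u$. By eq.~(\ref{law}), paths with a ring during the pulse contribute $O(\epsilon^2)$ to the last term and to each of its $u$-derivatives. On the other paths the factor is $\epsilon\mu\av{F'(h(\tau))}\sigma(\tau)+o(\epsilon)$. Therefore
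\begin{gather*}
 \frac{d}{d\epsilon}\DD Z^\epsilon(\mu v^\epsilon)\Big|_{\epsilon=0+}
 =\mu\Lambda(F)-\mu\frac{d}{d\mu}\DD Z(\mu v),\\
 \Lambda(F)=\partial_{v_F}\DD Z(\mu v)+\av{F'(h(\tau))}\DD Y(\mu v).
\end{gather*}
Thus $\Lambda(\tanh\gamma y)$ is readable for $\mu>0$. The functional $\Lambda$ is bounded in the norm of Lemma~\ref{L4}, because $|h(\tau)-\xi(\tau)|\le K$ on all paths, including the reset ones. Hence $\Lambda(\sinh\lambda y)$ is readable. Dividing by the readable number $\av{e^{\lambda h(\tau)}}$, we find that
\begin{equation}
 \partial_{v_\lambda}\DD Z(\mu v)+\lambda\,\DD Y(\mu v)
 \label{key}
\end{equation}
is readable for every $\lambda>0$.

By Lemma~\ref{L3}, the first term converges to $\partial_\one\DD Z(\mu v)$ as $\lambda\to\infty$. Dividing eq.~(\ref{key}) by $\lambda$ and taking this limit shows that $\DD Y(\mu v)$ is readable. Subtraction then shows that $\partial_{v_\lambda}\DD Z(\mu v)$ is readable, and so is its limit $\partial_\one\DD Z(\mu v)$.

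The operation $\partial_\one\DD$ has the same form as $\DD$. By induction, all derivatives of $\DD Z(a\one+\mu v)$ at $a=0$ are readable. This function is holomorphic in the strip $|\operatorname{Im}a|<\pi/4B$, where the bounds on $\ell$ and its derivatives remain valid. It is therefore readable for all real $a$. The case $\mu=0$ follows by continuity. \done

The history can now be recovered in three stages. The first concerns the initial temperature. Equation~(\ref{start}) and two applications of Lemma~\ref{L5}, the second with $u_0\equiv a$, show that
\begin{equation}
 Z(a\one+\mu v)\quad\mbox{and}\quad\partial_{v_\lambda}Z(a\one+\mu v)
 \label{static}
\end{equation}
are readable. Since
\begin{equation}
 Z(a\one)=\av{e^{\beta_0a\sigma(0)}}_a=\cosh\beta_0a ,
\end{equation}
we conclude that $\beta_0=\beta_0'$. Nonresonance has not been used so far. We assume it from here on.

The second stage extracts a clock from the behavior of eq.~(\ref{static}) as $a\to+\infty$. Fix $w=(u,r)$ and put $q_k=\exp\{-2\beta(s_k)(a+u(s_k)+h(s_k))\}$. The $k$th factor of $\ell$ is $2/(1+q_k)$ if $\varsigma_k=1$, and $2q_k/(1+q_k)$ otherwise. The $j$th derivatives of both functions are bounded by $2\,j!$ on $[0,\infty)$. Hence $\ell$ differs from its Taylor polynomial of degree $M-1$ at $q=0$ by at most $2^n(\sum_kq_k)^M$.

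Let $b$ be a lower bound for both extended schedules, and choose $M$ with $L=Mb>\beta_0$. Integration over $\xi$ and $\pi$ gives
\begin{equation}
 e^{-\beta_0a}Z(a\one+w)=\int e^{-2a\eta}\,\nu(d\eta)+O(e^{-2La}),
 \label{laplace}
\end{equation}
where $\nu$ is a finite signed measure of compact support in $[0,\infty)$. The monomial $\prod_kq_k^{\alpha_k}$ contributes at the point
\[
 \eta=\beta_0\frac{1-\sigma(0)}2+\sum_k\alpha_k\beta(s_k).
\]

The left-hand side of eq.~(\ref{laplace}) determines $\nu$ on $[0,L)$. To see this, let $\nu_*$ be the difference of two such measures. The function $\int_{[0,L)}e^{z(L-\eta)}\nu_*(d\eta)$ is entire and of exponential type. It is bounded on the left half-plane and on the positive real axis. By the Phragm\'en-Lindel\"of principle in the two remaining quadrants it is bounded, hence constant. It tends to zero as $z\to-\infty$, so it vanishes, and $\nu_*=0$ on $[0,L)$.

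Terms with $\alpha\ne0$ give no mass to the set $\{0,\beta_0\}$. Indeed, they would need $\sum_k\alpha_k\beta(s_k)=\beta_0$. If all the $\beta(s_k)$ involved are plateau values, this is excluded by nonresonance. If one of them is not, the equation holds only on a null set, by Fubini's theorem in that $s_k$.

The term $\alpha=0$ equals $2^n$ if all $\varsigma_k=1$, and zero otherwise. It describes the spin path $\omega$ in an infinite field, which starts from a fair sign and is set to $+1$ at every ring. Therefore
\[
 \nu(\{0,\beta_0\})=\EE\,e^{w[\omega]} .
\]
The same argument applies to $\partial_{w'}Z$ and gives $\EE\,w'[\omega]e^{w[\omega]}$. The additional terms, in which a factor of $\ell$ is differentiated, contain $q_k/(1+q_k)^2$. This function has bounded derivatives on $[0,\infty)$ and vanishes at zero, so it contributes only to $\alpha\ne0$. We conclude that
\begin{equation}
 \EE\,e^{\mu v[\omega]}\quad\mbox{and}\quad\EE\,v_\lambda[\omega]\,e^{\mu v[\omega]}
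 \label{clock}
\end{equation}
are readable. These Laplace transforms determine the law of the bounded variable $v[\omega]$, and the conditional mean of $v_\lambda[\omega]$ given $v[\omega]$.

If $\omega(0)=1$, then $v[\omega]=y_*$. Otherwise let $S$ be the minimum of $\tau$ and the first ring time. Then $v[\omega]=g(S)$ and $v_\lambda[\omega]=g_\lambda(S)$, where
\[
 g(s)=g(0)-2\int_0^sR(\tau,s')\,ds',\qquad
 g_\lambda(s)=g_\lambda(0)-2\int_0^sR_\lambda(s')\,ds' .
\]
By eq.~(\ref{pos}), $g$ is continuous and strictly decreasing, and $g(0)\le y_*$. The smallest value of $v[\omega]$ has probability $e^{-\tau}/2$, so $\tau$ is readable. For $0<s\le\tau$, the number $g(s)$ is the quantile of $v[\omega]$ at level $e^{-s}/2$, so $g$ is readable. The conditional mean then determines the continuous function $g_\lambda$, and hence $R_\lambda$ almost everywhere.

The third stage gives the schedule. Let $\psi$ be a bounded Borel function on $[0,\infty)$ with $\psi(0)=0$. By eq.~(\ref{vlambda}) and the second stage,
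\[
 \partial_{(\psi,0)}Z(\lambda v)=Z(\lambda v)\int_0^\tau\psi(s)R_\lambda(s)\,ds
\]
is readable for all $\lambda>0$. This is the hypothesis of Lemma~\ref{L5} for $\DD=\partial_{(\psi,0)}$, so $\partial_{(\psi,0)}Z(a\one+\mu v)$ is readable. A further application with $u_0\equiv a$ shows that
\[
 \partial_{(\psi,0)}Y(a\one)=\int_0^\tau\psi(s)G_a(s)\,ds
\]
is readable, where by eq.~(\ref{reset})
\[
 G_a(s)=\frac{\beta(s)}2\av{e^{\beta_0a\sigma(0)}\sech^2[\beta(s)(h(s)+a)]\,
 \{\sigma^{s,+}(\tau)-\sigma^{s,-}(\tau)\}}_a .
\]
As $\psi$ is arbitrary, the functions $G_a$, $a=1,2,\dots$, are readable outside one null set of times.

For $a\ge0$, the inequality $\sech^2z\le4e^{-2z}$ gives $G_a(s)\le Ke^{(\beta_0-2\beta(s))a}$. The integrand is nonnegative because $R\ge0$. Restrict it to the event that $\sigma(0)=1$, $|\xi(s)|\le1$ and no ring occurs after $s$, and use $\sech^2z\ge e^{-2|z|}$. This gives $G_a(s)\ge K^{-1}e^{(\beta_0-2\beta(s))a}$, with $K$ independent of $a$ in both bounds. Consequently
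\begin{equation}
 \beta(s)=\frac{\beta_0}2-\lim_{a\to\infty}\frac1{2a}\log G_a(s).
 \label{thermo}
\end{equation}
Thus $\HH P=\HH'P$, and removing $P$ gives $\HH=\HH'$. We have proved the following result.

\begin{theorem}\label{main}
Consider the zero-field SK model, with any nonempty open interval $I\subset(0,\infty)$ and any $t_*>0$. Let $\HH$ and $\HH'$ be histories as defined above, so that $\beta_0,\beta_0'<1$. Suppose that $E(\HH P)=E(\HH'P)$ for all pulse sequences with values in $I$ and total duration less than $t_*$. Then $\beta_0=\beta_0'$. If both histories are nonresonant, and in particular if $\beta_0=0$, then also $\tau=\tau'$ and $\beta=\beta'$ almost everywhere.
\end{theorem}

The consequence for closed theories is immediate. Call a map $\Omega$ from histories to any set an \emph{exact order parameter} if $E(\HH P)$ is a function of $\Omega(\HH)$ and $P$. This holds whenever the energy is a function of $\Omega$ and, for all schedules, $\Omega$ obeys an equation $d\Omega/dt=\mathcal F(\Omega,\beta(t))$ with unique solutions. Nothing is assumed about how the equation was obtained.

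\begin{corollary}
Every exact order parameter is one-to-one on nonresonant histories. There is no exact order parameter with values in $\mathbb R^d$, $d<\infty$, that depends continuously on the values of a step schedule. This remains true when $\beta_0$ and $\tau>0$ are fixed and the schedule is confined to any open interval above $\beta_0$.
\end{corollary}

\noindent\emph{Proof.} The first statement follows from Theorem~\ref{main}. Schedules with $d+1$ steps of equal length and values in the given interval are nonresonant. They form an open subset of $\mathbb R^{d+1}$, which admits no continuous injection into $\mathbb R^d$ by invariance of domain. \done

The history is itself an exact order parameter, so on nonresonant histories it is a minimal one. In particular, $D(\varsigma,h)$ can obey an exact closed equation under variable temperature only if it encodes the entire schedule. The same is true after adding any further terms of the expansion of ref.~\cite{NY}. This is in contrast with the Curie-Weiss ferromagnet, where the magnetization alone closes the dynamics for every schedule.

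The theorem also describes the microscopic distribution $p_\HH(\sigma)$ at the end of a history. Measure the distance between histories by $|\beta_0-\beta_0'|+\int_0^\infty|\beta-\beta'|\,ds$, with the schedules extended by zero.

\begin{corollary}
{\rm(i)} Suppose that $\beta_0\ne\beta_0'$, or that $\HH\ne\HH'$ are both nonresonant. Then the total variation distance between $p_\HH$ and $p_{\HH'}$ tends to one in probability over the couplings.

{\rm(ii)} Let $\mathcal K$ be a compact family of nonresonant histories with common bounds $b$ and $B$, and let $\zeta>0$. There is a randomized estimator which uses the couplings and one sample of $p_\HH$, needs $O(N^2)$ arithmetic operations on average, and for each $\HH\in\mathcal K$ is within $\zeta$ of $\HH$ with probability tending to one.
\end{corollary}

\noindent\emph{Proof.} (i) Some pulse sequence carries the two distributions to distributions concentrated at different energies per spin. A common Markov evolution cannot increase the total variation distance.

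(ii) We first check that $E(\HH P)$ is continuous on $\mathcal K$. The function $\tanh\beta y$ and its $y$-derivatives are Lipschitz in $\beta$ on compact subsets of $(0,\infty)$, uniformly in $y$. For two histories, the estimate in Lemma~\ref{L1} therefore acquires only an additional term, proportional to their distance. By Gronwall's inequality the kernels depend continuously on the history. Gaussian integration by parts gives
\[
 E(t)=-\frac{\beta_0}2C(t,0)^2-\int_0^tC(t,s)R(t,s)\,ds ,
\]
and $E(t)$ is Lipschitz in $t$ by eq.~(\ref{energy}). Continuity follows.

The pairs in $\mathcal K$ at distance at least $\zeta$ form a compact set. By Theorem~\ref{main}, there are finitely many sequences $P_1,\dots,P_k$ and a number $\kappa>0$ such that the vectors $(E(\HH P_j))_{j\le k}$ of each such pair differ by at least $\kappa$ in the maximum norm. Choose a finite subset of $\mathcal K$ whose vectors are $\kappa/4$-dense among those of $\mathcal K$.

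Simulate each $P_j$ from the given configuration, record the energies per spin, and return the member of the finite subset with the nearest vector. By Lemma~\ref{L2}, all errors are below $\kappa/4$ with probability tending to one. The returned vector is then within $3\kappa/4$ of the true one, so the returned history is within $\zeta$. Each simulation has $O(N)$ updates on average, each of cost $O(N)$. \done

Equilibrium at $\beta_1<1$ is a nonresonant history of duration zero. Part (i) thus shows that no schedule of finite duration, resonant or not, carries one paramagnetic equilibrium state to a different one. After a nonresonant history of positive duration, no paramagnetic effective temperature describes the state exactly.

These statements concern exact determination in the limit $N\to\infty$. The proof uses analytic continuation and the far tail of the field distribution, and it gives no useful bound on the system size or the precision required. It is therefore compatible with the good numerical accuracy of the CLS equations. We have not decided whether $D(\varsigma,h)$ alone determines the history, or whether any resonance other than an initial wait at $\beta_0$ is a true exception. External fields and equilibrium starts with $\beta_0\ge1$ are also outside the present proof.

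\end{document}
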